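# A short proof of the error bounds for case-based inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

In case-based inference (CBI), a collection of solved problems is used to propose a set of candidate solutions for a new problem. Anthony and Ratsaby modelled such a rule by a pair of multi-category classifiers on metric spaces, and bounded its error in terms of their margins on the sample. We give a short, self-contained proof of their two bounds. It divides each space into small cells and applies one binomial tail estimate to the two-colourings of those cells. The resulting bounds are stronger: they hold for every distribution and every sample size, and do not involve the number of categories.

## 1 Introduction and related work

Case-based reasoning approaches a new problem by consulting problems whose solutions are known. Hüllermeier [1] studied the task of returning a *credible set* of candidate solutions, with a probabilistic guarantee. Anthony and Ratsaby [2] obtained credible sets from two classifiers, one on problems and one on solutions. Their main result, Theorems 6.1 and 6.2 of [2], bounds the probability that the credible set misses the solution. For a sample of size $m$, the first theorem gives a rate of $1/m$ when there are no margin errors, and the second a rate of $1/\sqrt m$ in general.

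The proof in [2] first shows that clustering the sample recovers the hidden modes of the distribution. It then shows that the two labeled samples so obtained can each be treated as i.i.d. Finally, it applies two margin theorems proved in a separate paper [3], and takes a union bound over the number of categories. Our proof needs none of these steps.

The closest earlier technique is that of Xu and Mannor [4], later refined by Kawaguchi *et al.* [5]. They partition the space so finely that a large-margin classifier is constant on the cells containing sample points, and they allow a sample-dependent margin through a union bound over the number of cells. We use both ideas. For $M$ cells their deviation term has order $\sqrt{M/m}$. Applied directly to problem-solution pairs, this involves the product of two covering numbers, where [2] has a sum. Applied to the two labeled samples separately, it still needs the analysis of the labels and the union over the number of categories. Neither application gives the rate $1/m$.

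Our other ingredients also have precedents. A weighted union bound over a countable class is the Occam argument of Blumer *et al.* [6]. Dasgupta, Littman and McAllester [7] analysed the agreement of two classifiers in co-training. Treating a classifier as undefined near its boundary is the viewpoint of partial concepts [8], recently applied to metric spaces in [9]. It is standard that a multiway cut in a graph is a nonnegative combination of two-way cuts [10], and the random merging of categories into two groups is familiar from output coding [11]. For a single Lipschitz classifier, Kontorovich and Weiss [12] obtained margin bounds logarithmic in the number of categories.

Section 2 sets out the model. Section 3 contains the geometric part of the argument and Section 4 the probabilistic part. Section 5 combines them and recovers both theorems of [2] with their stated constants.

## 2 Case-based inference (CBI)

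### 2.1 The framework of Anthony and Ratsaby

Let $\mathcal X$ and $\mathcal Y$ be metric spaces, of problems and solutions respectively, each with its Borel $\sigma$-algebra. The cases $(x_1,y_1),\dots,(x_m,y_m)$ are drawn independently from a probability measure $Q$ on $\mathcal X\times\mathcal Y$. We write $\hat Q(E)$ for the fraction of the cases that lie in a set $E$. The covering number $\mathcal N(\mathcal X,r)$ is the least number of closed balls of radius $r$ that cover $\mathcal X$, and is infinite if there is no finite cover.

A *hypothesis* is a pair $h=[h_1,h_2]$ of measurable maps $h_1:\mathcal X\to[K]$ and $h_2:\mathcal Y\to[K]$, where $[K]=\{1,\dots,K\}$. Its credible set for $x$ is $h_2^{-1}(h_1(x))$, so its error is
$$\mathrm{err}(h):=Q\{(x,y):h_1(x)\ne h_2(y)\}.$$
For $K=1$ the error is zero and there is nothing to prove, so we take $K\ge2$.

For a classifier $f$ on either space, let $S_k=f^{-1}(k)$ and
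$$g_k(x):=\min_{j\ne k}\mathrm{dist}(x,S_j)-\mathrm{dist}(x,S_k),$$
where $\mathrm{dist}(x,\emptyset)=\infty$. We say that $f$ *has margin $\gamma$* at a labeled point $(x,l)$ if $l\in[K]$ and
$$g_l(x)-\max_{k\ne l}g_k(x)\ge\gamma.$$

Each case receives a label $l_i$. The *empirical margin error* $\hat{\mathrm{err}}_{\gamma_1}(h_1)$ is the fraction of indices $i$ for which $h_1$ does not have margin $\gamma_1$ at $(x_i,l_i)$. We define $\hat{\mathrm{err}}_{\gamma_2}(h_2)$ in the same way from the points $(y_i,l_i)$.

In [2], the labels come from the graph that joins sampled solutions at distance at most a given $\tau$: the label $l_i$ is the index of the component containing $y_i$. It is assumed there that $Q$ belongs to a family $\mathcal Q_\tau$ of finite mixtures whose components, or *modes*, have $\tau$-separated supports in $\mathcal Y$. Membership also requires that, for $m\ge m_0^Q(\alpha)$, the sampled solutions of each mode are connected in this graph with probability at least $1-\alpha$.

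### 2.2 Our contribution

The definition of $\mathrm{err}(h)$ mentions neither labels nor modes. Accordingly, the only fact we use about the labels is that $x_i$ and $y_i$ receive the same one.

Suppose that both classifiers have a large margin at case $i$. Then they agree on the product of a small cell containing $x_i$ and a small cell containing $y_i$. The error set of $h$ therefore lies inside a union of products of cells that contains few of the cases. This union is a multiway cut in a finite bipartite graph whose vertices are the cells. To control all such cuts, it suffices to count the two-way cuts.

## 3 Margins and cells in a metric space

The next two lemmas are stated for $\mathcal X$, with metric $d$, and apply equally to $\mathcal Y$.

**Lemma 3.1** *If $f$ has margin $\gamma>0$ at $(x,l)$, then $f(x')=l$ whenever $d(x,x')<\gamma/2$.*

**Proof:** Suppose that $f(x')=k\ne l$, and put $r=d(x,x')$. Then $\mathrm{dist}(x,S_k)\le r$, so $g_l(x)\le r$ and $g_k(x)\ge-r$. Hence $\gamma\le 2r$. □

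One partition can serve all the scales that share a covering number.

**Lemma 3.2** *Let $n$ be a positive integer for which $\Gamma_n:=\{\gamma>0:\mathcal N(\mathcal X,\gamma/6)=n\}$ is nonempty. Then $\mathcal X$ has a partition $\mathcal P_n(\mathcal X)$ into at most $n$ nonempty Borel cells such that, for every $\gamma\in\Gamma_n$, any two points of the same cell are at distance less than $\gamma/2$.*

**Proof:** Let $\gamma_*=\inf\Gamma_n$. If $\gamma_*=0$, then $n$ balls of arbitrarily small radius cover $\mathcal X$. So $\mathcal X$ has at most $n$ points, and we use singletons.

Otherwise, choose $\gamma'\in\Gamma_n$ with $\gamma'<3\gamma_*/2$, and cover $\mathcal X$ by $n$ balls of radius $\gamma'/6$. Form the cells by assigning each point to the first ball that contains it. Two points of a cell are then at distance at most $\gamma'/3<\gamma_*/2\le\gamma/2$. □

We fix these partitions before the sample is drawn.

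## 4 From many categories to two

We use the standard lower-tail Chernoff bound, and include its proof.

**Lemma 4.1** *For a measurable set $E$ and $t>0$, with probability at least $1-e^{-t}$,*
$$Q(E)\le\hat Q(E)+\sqrt{2Q(E)\,t/m}.\tag{1}$$

**Proof:** We may assume that $q=Q(E)>0$. Put $\lambda=\sqrt{2t/(mq)}$, so that (1) fails exactly when $\hat Q(E)<(1-\lambda)q$. By Markov's inequality applied to $e^{-\lambda m\hat Q(E)}$, this has probability at most
$$e^{\lambda(1-\lambda)mq}\left(1-q+qe^{-\lambda}\right)^m\le e^{\lambda(1-\lambda)mq}\,e^{mq(-\lambda+\lambda^2/2)}=e^{-t}.$$
Here we used $1+u\le e^u$ and $e^{-\lambda}\le1-\lambda+\lambda^2/2$. □

Now fix finite Borel partitions of $\mathcal X$ and $\mathcal Y$, and let $V$ be the disjoint union of their sets of cells. For a colouring $c$ of $V$, with any number of colours, define
$$E_c:=\{(x,y):\text{the cell of }x\text{ and the cell of }y\text{ have different colours}\}.$$

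**Lemma 4.2** *For $t>0$, with probability at least $1-2^{|V|}e^{-t}$, every colouring $c$ of $V$ satisfies*
$$Q(E_c)\le\hat Q(E_c)+2\sqrt{Q(E_c)\,t/m}.$$

**Proof:** With the stated probability, (1) holds for $E_b$ for all $2^{|V|}$ colourings $b:V\to\{0,1\}$. Fix such a sample and any colouring $c$. Obtain $b$ by replacing each colour of $c$ with an independent fair bit.

A point of $E_c$ lies in $E_b$ with probability $1/2$, and a point outside $E_c$ never does. So $Q(E_b)$ and $\hat Q(E_b)$ have means $Q(E_c)/2$ and $\hat Q(E_c)/2$. Averaging (1) over $b$ and using the concavity of the square root gives
$$\tfrac12Q(E_c)\le\tfrac12\hat Q(E_c)+\sqrt{Q(E_c)\,t/m}.\qquad\square$$

## 5 Error bounds for learning CBI

### 5.1 A bound independent of the number of categories

**Theorem 5.1** *Let $Q$ be any probability measure on $\mathcal X\times\mathcal Y$, let $m\ge1$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds for all labels $l_1,\dots,l_m$, all $K$, all hypotheses $h$, and all $\gamma_1,\gamma_2>0$ for which*
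$$n_1:=\mathcal N(\mathcal X,\gamma_1/6)\quad\text{and}\quad n_2:=\mathcal N(\mathcal Y,\gamma_2/6)$$
*are finite. Writing $L:=(n_1+n_2)\ln4+\ln(1/\delta)$,*

*(a) if $\hat{\mathrm{err}}_{\gamma_1}(h_1)=\hat{\mathrm{err}}_{\gamma_2}(h_2)=0$, then $\mathrm{err}(h)\le 4L/m$;*

*(b) in all cases, $\mathrm{err}(h)\le\hat{\mathrm{err}}_{\gamma_1}(h_1)+\hat{\mathrm{err}}_{\gamma_2}(h_2)+2\sqrt{L/m}$.*

**Proof:** For each possible pair $(n_1,n_2)$, apply Lemma 4.2 to $\mathcal P_{n_1}(\mathcal X)$ and $\mathcal P_{n_2}(\mathcal Y)$ with $t=L$. The probability that any of these applications fails is at most
$$\sum_{n_1,n_2\ge1}2^{n_1+n_2}\cdot\delta\,4^{-(n_1+n_2)}=\delta.$$

Fix a sample for which none fails. Take any labels, any $h,\gamma_1,\gamma_2$, and the corresponding partitions. If $h_1$ is constant on a cell of $\mathcal X$, or $h_2$ on a cell of $\mathcal Y$, colour that cell with the constant value. Give each remaining cell a new colour of its own. Call this colouring $c$, and put $p=Q(E_c)$.

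If $(x,y)\notin E_c$, its two cells share a colour, which must be the value of both $h_1(x)$ and $h_2(y)$. Therefore $\mathrm{err}(h)\le p$.

If $h_1$ has margin $\gamma_1$ at $(x_i,l_i)$ and $h_2$ has margin $\gamma_2$ at $(y_i,l_i)$, then both cells have colour $l_i$, by Lemmas 3.1 and 3.2. Such a case lies outside $E_c$, so $\hat Q(E_c)\le\hat{\mathrm{err}}_{\gamma_1}(h_1)+\hat{\mathrm{err}}_{\gamma_2}(h_2)$. The conclusion of Lemma 4.2 now gives
$$p\le\hat{\mathrm{err}}_{\gamma_1}(h_1)+\hat{\mathrm{err}}_{\gamma_2}(h_2)+2\sqrt{pL/m}.$$
When the empirical terms vanish, this forces $p\le4L/m$, which proves (a). Using $p\le1$ under the square root proves (b). □

The event used in this proof is defined without reference to labels. They may therefore depend on the whole sample in any way, and in particular may come from the clustering procedure of [2].

### 5.2 The bounds of Anthony and Ratsaby

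It remains to compare constants. Suppose, as in [2], that $D_1=\mathrm{diam}(\mathcal X)$ and $D_2=\mathrm{diam}(\mathcal Y)$ are finite. Parts (a) and (b) below are Theorems 6.1 and 6.2 of [2], with the assumptions $Q\in\mathcal Q_\tau$ and $m\ge m_0^Q(\delta/2)$ removed. (The covering numbers in Theorem 6.1 are printed with an unsubscripted $\gamma$. We supply the subscripts that its proof indicates.)

**Theorem 5.2** *For any $Q$, $m\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, both of the following hold for all labels, all $K$, all $\gamma_1\in(0,D_1]$ and $\gamma_2\in(0,D_2]$, and all hypotheses $h$ with values in $[K]^2$.*

*(a) If $\hat{\mathrm{err}}_{\gamma_1}(h_1)=\hat{\mathrm{err}}_{\gamma_2}(h_2)=0$, then*
$$\mathrm{err}(h)\le\frac2m\bigl(K(A+B+2)+C+10\bigr),$$
*where*
$$A=\mathcal N(\mathcal X,\gamma_1/12)\log_2\frac{36D_1}{\gamma_1},\qquad B=\mathcal N(\mathcal Y,\gamma_2/12)\log_2\frac{36D_2}{\gamma_2},\qquad C=\log_2\frac{D_1D_2}{\delta^2\gamma_1\gamma_2}.$$

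*(b) In all cases,*
$$\mathrm{err}(h)\le\hat{\mathrm{err}}_{\gamma_1}(h_1)+\hat{\mathrm{err}}_{\gamma_2}(h_2)+\frac2m+(A'+B')\sqrt{\frac2m},$$
*where*
$$A'=\sqrt{K\,\mathcal N(\mathcal X,\gamma_1/6)\ln\frac{18D_1}{\gamma_1}+\ln\frac{8D_1}{\gamma_1\delta}+K},$$
$$B'=\sqrt{K\,\mathcal N(\mathcal Y,\gamma_2/6)\ln\frac{18D_2}{\gamma_2}+\ln\frac{8D_2}{\gamma_2\delta}+K}.$$

**Proof:** Covering numbers do not decrease when the radius shrinks. So if $n_1$ or $n_2$ is infinite, both bounds are infinite. Otherwise, in the notation of Theorem 5.1,
$$2L=(n_1+n_2)\ln16+2\ln(1/\delta).$$
Since $\gamma_i\le D_i$ and $\ln16<\ln18<\log_236$, we have $2L\le A+B+C$ and $2L\le (A')^2+(B')^2\le(A'+B')^2$. Hence
$$\frac{4L}m\le\frac2m(A+B+C)\qquad\text{and}\qquad2\sqrt{\frac Lm}\le(A'+B')\sqrt{\frac2m},$$
and Theorem 5.1 gives both statements. □

### 5.3 The quantifier on the sample size

We have fixed $m$ before drawing the sample, as the model and proofs of [2] do. The statements in [2], however, place the quantifier on $m$ after the probability. They could thus be read as concerning all initial segments of one infinite sample. Under that reading the first bound remains true and the second is false, as we now check.

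For the first bound, take a set $E$ with $q=Q(E)>0$, and let $s$ be the least integer exceeding $t/q$. With probability $1-(1-q)^s\ge1-e^{-t}$, one of the first $s$ cases lies in $E$. On this event, every $m$ with $\hat Q(E)=0$ satisfies $q\le t/m$, and hence (1). The proof of Theorem 5.1(a) uses (1) only for sets $E_b\subseteq E_c$ with $\hat Q(E_c)=0$, and $L$ does not depend on $m$. So Theorems 5.1(a) and 5.2(a) hold for all $m$ simultaneously.

For the second bound, let $Q$ be uniform on $\mathcal X\times\mathcal Y=\{0,1\}^2$, with the usual distance on each factor and $\tau=1/2$. Then $Q\in\mathcal Q_\tau$, with modes $y=0$ and $y=1$. Once both solutions have appeared, $l_i=\pi(y_i)$ for a bijection $\pi:\{0,1\}\to[2]$. Take $h_1=h_2=\pi$ and $\gamma_1=\gamma_2=1$. Then $\mathrm{err}(h)=1/2$ and $\hat{\mathrm{err}}_1(h_2)=0$, while $\hat{\mathrm{err}}_1(h_1)$ is the mean $u_m$ of the independent fair bits $\mathbb I\{x_i\ne y_i\}$. The law of the iterated logarithm [13] states that, almost surely,
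$$\limsup_{m\to\infty}\frac{\sqrt m\,(1/2-u_m)}{\sqrt{(\ln\ln m)/2}}=1.$$
Since $A'$ and $B'$ do not depend on $m$, the second bound almost surely fails for infinitely many $m$. It must therefore be read with $m$ fixed, which is the form proved above.

## 6 Conclusions

Both error bounds of [2] follow from a union bound over two-colourings of cells. Because the argument estimates the disagreement of the two classifiers directly, it needs no recovery of the modes, no independence of the labels, and no external margin theorem. It also removes the factors $K$ and $\log(D_i/\gamma_i)$ from the bounds.

The distributional assumptions of [2] retain a modelling purpose. They explain why credible sets learned from the clusters should be informative, which small error alone does not ensure. They are not needed to bound the error.
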